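# The Exact Value of Foresight for ML Model Deployment under Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a model provider gains by knowing in advance when the current concept will end. We work in the framework of Beytur, Vikalo, Chan and de Veciana, where a model is retrained after each sudden drift and the number of deployments to clients is limited. We show that a scheduler that foresees every drift and makes $b$ deployments per concept can always be matched by a causal scheduler that makes
$$\kappa(b)=b+b\ln(1+1/b)<b+1 .$$
The causal scheduler's model is stochastically at least as fresh at every age of the concept, so it matches the loss for all learning curves at once. The function $\kappa$ is optimal for every $b>0$, even for convex learning curves. The loss guarantee can also be met, to any accuracy, by tuning one price against the observed deployment rate, with no other knowledge of the duration distribution. When durations have an increasing failure rate, $\pi^2/6-1$ extra deployments suffice.

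**Keywords:** Concept Drift, Model Deployment, Prophet Inequalities, Resource Augmentation, MLOps

## 1 Introduction

Machine learning (ML) models that run on client devices are usually trained elsewhere. Each new version must be validated, transmitted and installed, so a provider can release only a few of the checkpoints it produces.

Concept drift makes these releases hard to time. After a sudden change in the data, the server's model improves with training until the next change makes it obsolete. A version shipped just before that change is wasted, while a version withheld during a long concept leaves clients with a poor model for a long time. Beytur et al. [1] formalize this trade-off and optimize deployment times using the distribution of concept durations.

We consider a provider who is told the actual duration of each concept when it begins. This provider can skip short concepts and fit its releases to the length of each long one, so it does at least as well as any predictor of drift times would allow. We ask how many additional deployments an ordinary provider needs to do equally well. The answer is less than one per concept, and we determine it exactly at every budget.

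### 1.1 Related Works

Whether a model update is worth its cost has been studied through return on investment [2] and, recently, through experiments under budget and latency constraints [3]. The closest work is [1], whose model we adopt. It derives optimality conditions for static schedules and proposes a scheduler that mixes the best schedules with $N_D$ and $N_D+1$ planned deployments. It does not consider schedulers that know the durations.

With a price on each deployment, the problem is a form of TCP acknowledgment [4]: improvements of the model are packets, and deployments acknowledge them. For unknown arrivals the optimal randomized competitive ratio is $e/(e-1)$ [5, 6]. Recent work adds tail constraints [7] and regret against online experts [8]. Against a clairvoyant benchmark, these bounds allow an overhead proportional to the total cost. In our setting the arrivals are known and only the horizon is hidden.

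Horizon uncertainty is also classical in lot sizing. Cutting the planning horizon costs at most one setup [9], and Lee and Denardo [10] bound the value of information beyond the horizon. In our problem this splicing argument gives an additive error of one deployment price. That is the limit $a\to1$ of Theorem 3, and we regard this endpoint as known. To our knowledge, the rest of the trade-off, the function $\kappa$ and its optimality are new.

Finally, measuring an advantage in extra resources follows Bulow and Klemperer [11] and work on the competition complexity of prophet inequalities [12]. As $b\to0$, $\kappa(b)$ agrees to first order with $b+b\ln(1/b)$, the prophet bound of Hill and Kertz [13] for a single choice among dependent $[0,1]$-valued rewards. We borrow two techniques. Rounding with one uniform offset is systematic sampling [14], and our lower bound repeats a rent-or-buy problem on separated scales, as Seiden's does [5].

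### 1.2 Contributions

1. We show that a clairvoyant scheduler with $b$ deployments per concept is dominated in freshness by an explicit causal scheduler with at most $\kappa(b)$. The proof rests on a sharp inequality for monotone staircases.
2. We prove a matching lower bound for every $b>0$, using a convex learning curve and durations with a decreasing failure rate.
3. We determine the optimal trade-off between additive and multiplicative deployment overhead for schedulers that do not know the duration distribution. We also show that the randomized scheduler of [1] can need arbitrarily many extra deployments.
4. We show that aging limits the value of foresight: under an increasing failure rate it is at most $\pi^2/6-1$ deployments.

Section 2 presents the model. Section 3 determines the value of foresight, and Section 4 examines the role of the duration distribution. Section 5 concludes. All proofs are in Appendix A.

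## 2 A Framework for Deployment with and without Foresight

As in [1], concept durations are i.i.d. copies of a random variable $Y>0$ with $\mathbb E[Y]<\infty$. Write $\bar F(t)=\mathbb P(Y>t)$ and $\omega=\sup\{t:\bar F(t)>0\}$. Time is measured from the start of the current concept.

Let $g(t)$ be the expected loss of the server's model at time $t$. In the notation of [1], $g(t)=\bar g(\int_0^t e(u)\,du)$, where $\bar g$ is the mean learning curve and $e$ is any fixed static training policy. We assume the following.

- The function $g:[0,\infty)\to[0,\infty)$ is continuous and non-increasing. Our upper bounds do not need convexity.
- Randomness in the learning curve is independent of the duration and the schedule.
- Clients begin each concept with loss $g(0)$, and a deployment gives them the current server model.

A *schedule* $S$ is a finite or infinite sequence of times $0<\delta_1<\delta_2<\cdots$. Let $\ell_S(t)=\sup(\{0\}\cup(S\cap(0,t]))$ be the time of the latest deployment. During a concept of length $y$, the client loss and the number of deployments are
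$$L(S,y)=\int_0^y g(\ell_S(t))\,dt,\qquad N(S,y)=|S\cap(0,y)|.$$

**Definition 1 (Clairvoyant and causal schedulers).** A *clairvoyant scheduler* is a random schedule $S$ with any joint distribution with $Y$. It is *causal* if it is independent of $Y$. Its loss and deployment count are
$$J(S)=\mathbb E[L(S,Y)],\qquad n(S)=\mathbb E[N(S,Y)].$$

Causal schedulers are the randomized static schedulers of [1]. By the renewal-reward theorem, the time-average client loss is $J(S)/\mathbb E[Y]$ and the deployment rate is $n(S)/\mathbb E[Y]$. A rate limit $r_D$ is therefore the budget $n(S)\le b=r_D\mathbb E[Y]$.

**Definition 2 (Freshness).** A scheduler $S'$ is *at least as fresh as* $S$ if, for all $0\le s<t<\omega$,
$$\mathbb P\big(S'\cap(s,t]\ne\emptyset\mid Y>t\big)\ \ge\ \mathbb P\big(S\cap(s,t]\ne\emptyset\mid Y>t\big).$$

This implies $J(S')\le J(S)$ for every $g$, because
$$g(\ell_S(t))=g(t)+\int_0^t \mathbf 1\{S\cap(s,t]=\emptyset\}\,(-dg(s)).\tag{1}$$

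For $a\in(0,1)$ put $\theta(a)=a+\ln(1/a)$. Differentiation shows that, for $b>0$,
$$\kappa(b)=b+b\ln(1+1/b)=\min_{0<a<1}\{\theta(a)\,b+a\},\tag{2}$$
with the minimum at $a=b/(b+1)$.

## 3 Matching a Clairvoyant Scheduler under Concept Drift

In this section we build a causal scheduler that imitates a given clairvoyant one, and then bound its deployment count.

**Clock schedulers.** A *clock* is a non-decreasing, right-continuous function $m:[0,\omega)\to[0,\infty)$ with $m(0)=0$. The causal scheduler $S_m$ draws $U$ uniformly from $(0,1)$ and deploys whenever $\lfloor m(t)+U\rfloor$ jumps.

**Lemma 1 (Clock schedulers).** *For $0\le s<t<\omega$ and $0<y\le\omega$,*
$$\mathbb P(S_m\cap(s,t]\neq\emptyset)=\min\{1,m(t)-m(s)\},\qquad \mathbb E[N(S_m,y)]\le m(y-).$$

The proof is in Appendix A.1.

**The imitation clock.** Fix a clairvoyant scheduler $S$ with $n(S)=b<\infty$, and define
$$p(t)=\mathbb E\,|S\cap(0,t]\cap(0,Y)|,\qquad q(s,t)=\min\Big\{1,\frac{p(t)-p(s)}{\bar F(t)}\Big\}.$$
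Given $Y>t$, the probability that $S$ deploys in $(s,t]$ is at most $q(s,t)$. A clock therefore keeps up with $S$ if it advances by at least $q(s,t)$ on every interval $(s,t]$. We take
$$m_0(t)=\sup_{0=t_0<t_1<\dots<t_k\le t}\ \sum_{i=1}^k q(t_{i-1},t_i),\qquad m(t)=m_0(t+).\tag{3}$$
It remains to bound $\mathbb E[m(Y-)]$. The difficulty is that the best partition in (3) changes with $t$, so one clairvoyant deployment can raise the clock through many overlapping intervals.

### 3.1 Reduction to an Inequality for Staircases

The sums in (3) depend only on the monotone curve $t\mapsto(p(t),\bar F(t))$. We study them through finite versions of this curve.

**Definition 3 (Staircases and chains).** A *staircase* $\Gamma$ of height $C>0$ and width $b\ge0$ is a path from $(0,C)$ to $(b,0)$ made of finitely many rightward and downward segments. Its *steps* are its maximal horizontal segments of positive length. A *chain* is a finite sequence of points $(x_i,c_i)$ of $\Gamma$, in path order, with all $c_i>0$. Its *value* is
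$$\sum_{i\ge1}\min\Big\{1,\frac{x_i-x_{i-1}}{c_i}\Big\},\qquad x_0=0.$$
Let $X(\lambda)$ be the supremum of the values of chains whose heights are all at least $\lambda$, and let $V(\Gamma)=\int_0^C X(\lambda)\,d\lambda$.

**Lemma 2 (Staircase inequality).** *For every staircase $\Gamma$ of height $C$ and width $b$, and every $a\in(0,1)$,*
$$V(\Gamma)\le\theta(a)\,b+aC.$$

The proof, in Appendix A.2, is an induction on the number of steps. We shorten the top step, use convexity to clear a band of heights below it, and then remove it. All three operations use the threshold height $ae^{1-a}C$.

**Theorem 1 (Sufficiency of $\kappa(b)$ deployments).** *Let $Y$ have any distribution, and let $S$ be a clairvoyant scheduler with $n(S)=b\in(0,\infty)$. The causal scheduler $S_m$ given by (3) is at least as fresh as $S$, and*
$$n(S_m)\le b+b\ln(1+1/b).$$
*In particular, $J(S_m)\le J(S)$ for every $g$.*

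The proof is in Appendix A.3. The extra cost $b\ln(1+1/b)$ is about $0.24$, $0.69$ and $0.95$ deployments at $b=0.1$, $1$ and $10$. The next result shows that it cannot be reduced, even if the causal scheduler only has to match the loss for one known convex curve.

**Theorem 2 (Necessity of $\kappa(b)$ deployments).** *For every $b>0$ and $\varepsilon>0$ there are a convex decreasing $g$, a duration $Y$ with non-increasing hazard rate and finite mean, and a clairvoyant scheduler $S$ with $n(S)\le b$, such that every causal scheduler $S'$ with $J(S')\le J(S)$ has*
$$n(S')\ge\kappa(b)-\varepsilon .$$

In the construction, a concept passes through stages on widely separated time scales and survives each with probability $a=b/(b+1)$. The clairvoyant scheduler deploys only in the stages that the concept survives, which costs $a$ deployments per stage reached. A causal scheduler needs $a+a\ln(1/a)$ per stage to obtain the same loss. Appendix A.4 gives the details.

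## 4 The Role of the Concept Duration Distribution

The clock (3) uses the distribution of $Y$, which is hard to estimate when drifts are rare. We now show that knowledge of $g$ can replace it. Charge a price $\nu$ for each deployment.

**Theorem 3 (Distribution-free schedulers).** *Fix $g$, $\nu>0$ and $a\in(0,1)$. There is a clock scheduler $S_\nu$ on $[0,\infty)$, depending only on $(g,\nu,a)$, such that for every $y>0$ and every schedule $S$,*
$$\mathbb E\big[L(S_\nu,y)+\nu N(S_\nu,y)\big]\le L(S,y)+\nu\big(\theta(a)N(S,y)+a\big).\tag{4}$$
*With the factor $\theta(a)$ fixed, no smaller additive constant than $a$ is valid for all convex decreasing $g$.*

Appendix A.5 derives the existence of $S_\nu$ from Theorem 1 by separation and compactness. The provider can then meet a budget by adjusting the price.

**Corollary 1 (Calibration by the deployment count).** *Fix $b>0$ and $a=b/(b+1)$. For every distribution of $Y$ and every $\varepsilon>0$, a bisection on $\nu$ that uses only the counts $n(S_\nu)$ yields a mixture $S'$ of at most two schedulers $S_\nu$ such that*
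$$n(S')\le\kappa(b),\qquad J(S')\le J(S)+\varepsilon$$
*for every clairvoyant $S$ with $n(S)\le b$.*

The proof is in Appendix A.6. The randomized scheduler of [1] has no such guarantee, although it knows the distribution of $Y$. It optimizes for a fixed number of planned deployments, whereas the budget counts only those carried out. The difference already appears in the exponential example of [1].

**Proposition 1 (Unbounded overhead of fixed-count mixtures).** *Let $g(t)=\bar F(t)=e^{-t}$, and let $b$ be a positive integer. There is a deterministic causal scheduler $S$ with $n(S)\le b$ such that any mixture $S'$ of optimal schedules with fixed numbers of planned deployments needs $n(S')\ge 9b/8-1/2$ to achieve $J(S')\le J(S)$.*

The calculation is in Appendix A.7.

We finally turn to aging, which governs the training policies in [1]. The durations in Theorem 2 have a decreasing failure rate. In the opposite case, $Y$ has an *increasing failure rate* (IFR), meaning that $-\ln\bar F$ is convex on $[0,\omega)$. This class contains the exponential, Erlang-2 and Weibull($k=2$) distributions used in the deployment experiments of [1].

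**Theorem 4 (Foresight under aging).** *Let $Y$ be IFR. For every $g$, $b>0$ and $\varepsilon>0$ there is a causal scheduler $S'$ such that*
$$n(S')\le b+\frac{\pi^2}{6}-1,\qquad J(S')\le J(S)+\varepsilon$$
*for every clairvoyant $S$ with $n(S)\le b$.*

Since $\pi^2/6-1\approx0.645$, this budget is below $\kappa(b)$ for all $b\ge0.8$. The proof is in Appendix A.8. We do not claim that this constant is optimal.

## 5 Conclusion

Perfect knowledge of drift times is worth exactly $b\ln(1+1/b)$ deployments per concept in the worst case. For a provider who deploys several times per concept, a predictor of drift times can therefore replace only a small share of the budget. For a provider who deploys rarely, matching such a predictor can take a budget larger by a factor of about $\ln(1/b)$. The best constant for IFR durations remains open, as does the value of foresight when it may also guide training.

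## A Technical Appendices

### A.1 Proof of Lemma 1

The function $t\mapsto\lfloor m(t)+U\rfloor$ is integer-valued, non-decreasing, right-continuous and zero at $0$. It jumps in $(s,t]$ exactly when $(m(s)+U,m(t)+U]$ contains an integer. This has probability $\min\{1,m(t)-m(s)\}$.

The number of jumps in $(0,t]$ is at most $\lfloor m(t)+U\rfloor$, whose mean is $m(t)$. Letting $t\uparrow y$ gives the second claim. ∎

### A.2 Proof of Lemma 2

Write $\theta=\theta(a)$ and $\gamma=ae^{1-a}$. Then $a<\gamma<1$ and
$$1+\ln(1/\gamma)=\theta,\qquad \ln(\gamma/a)=1-a.\tag{5}$$
For $\lambda\in(0,C]$, let $w(\lambda)$ be the largest abscissa of a point of $\Gamma$ with height at least $\lambda$. The point $(w(\lambda),\lambda)$ lies on $\Gamma$, so
$$X(\lambda)\le w(\lambda)/\lambda,\quad\text{with equality if }w(\lambda)\le\lambda.\tag{6}$$

We use induction on the number of steps. With no steps, $V=0$. Deleting a step at height $0$, or an initial downward segment, leaves $V$ unchanged and lowers $b$ or $C$. We may therefore assume that neither is present.

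Scaling both coordinates by a common factor preserves chain values and multiplies $V$, $b$ and $C$ by that factor. So assume that $C=1$ and that the first step is $[0,R]\times\{1\}$, with $R>0$.

**Part 1: we may assume $w(\gamma)\le\gamma$.** Otherwise put $t=\min\{R,w(\gamma)-\gamma\}>0$. Delete $[0,t)\times\{1\}$ and shift the rest left by $t$, obtaining a staircase $\Gamma_1$ of height $1$ and width $b-t$.

Take a chain of $\Gamma$ with heights at least $\lambda$. Delete its points with abscissa less than $t$, and shift the others. The deleted points have height $1$. They contributed at most $u$, where $u$ is the largest deleted abscissa, or $0$ if none is deleted.

The only other term that can change belongs to the first remaining point $(x,c)$. It changes from $\min\{1,(x-u)/c\}$ to $\min\{1,(x-t)/c\}$.

- If $c<\gamma$, then $x-t\ge w(\gamma)-t\ge\gamma>c$, and the term stays equal to $1$.
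- If $c\ge\gamma$, the term falls by at most $(t-u)/\max\{\gamma,\lambda\}$.

The chain thus loses at most $t/\max\{\gamma,\lambda\}$. Integrating over $\lambda\in(0,1]$ and using (5) gives $V(\Gamma)\le V(\Gamma_1)+\theta t$. It suffices to prove the lemma for $\Gamma_1$. If $t=R$, it has fewer steps and the induction hypothesis applies. If $t<R$, it has the same number of steps and satisfies $w(\gamma)=\gamma$.

**Part 2: we may assume that every step after the first has height at most $\gamma$.** Draw $\tau\in(\gamma,1)$ so that $1/\tau$ is uniform on $(1,1/\gamma)$. Define $\Gamma_\tau$ by replacing the part of $\Gamma$ from $(0,1)$ to $(w(\gamma),\gamma)$ with
$$(0,1)\to(w(\tau),1)\to(w(\tau),\gamma)\to(w(\gamma),\gamma).$$
This staircase has the same height and width as $\Gamma$ and no more steps. Write $X_\tau$ for its function $X$.

Map a point $(x,c)$ of $\Gamma$ to $(x,c')$, where $c'=1$ if $c\ge\tau$, $c'=\gamma$ if $\gamma\le c<\tau$, and $c'=c$ if $c<\gamma$. This sends chains of $\Gamma$ to chains of $\Gamma_\tau$. For $c\in[\gamma,1]$,
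$$\mathbb P(\tau\le c)=\frac{1/\gamma-1/c}{1/\gamma-1},\qquad\text{so}\qquad \mathbb E[1/c']=1/c .$$
Such a point has $x\le w(\gamma)\le\gamma$. Its term in a chain is therefore not truncated at $1$, either before or after the map. The map thus preserves the expected value of every chain, and
$$X(\lambda)\le\mathbb E[X_\tau(\lambda)]\qquad\text{for }\lambda\le\gamma.$$

For $\lambda>\gamma$, (6) gives $X(\lambda)=w(\lambda)/\lambda$ and $X_\tau(\lambda)=w(\tau)/\lambda$. The density of $\tau$ is proportional to $\lambda^{-2}$, so $\tau$ is stochastically smaller than a variable on $(\gamma,1)$ with density proportional to $\lambda^{-1}$. Since $w$ is non-increasing,
$$\int_\gamma^1\frac{w(\lambda)}{\lambda}\,d\lambda\le\ln(1/\gamma)\,\mathbb E[w(\tau)]=\mathbb E\int_\gamma^1X_\tau(\lambda)\,d\lambda .$$
Hence $V(\Gamma)\le\mathbb E[V(\Gamma_\tau)]$, and it suffices to treat each $\Gamma_\tau$. We again call this staircase $\Gamma$ and the length of its first step $R$.

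**Part 3: removing the first step.** Suppose first that $b=R$. In any chain, the points with abscissa below $R$ contribute at most $R$, the next point at most $1$, and the rest nothing. With (6), $X(\lambda)\le\min\{R+1,R/\lambda\}$. Splitting the integral at $a$ gives
$$V(\Gamma)\le a(R+1)+R\ln(1/a)=\theta R+a .$$

Now let $b>R$. For points $z=(x,c)$ of $\Gamma$ with $x\ge R$ and $c>0$, define
$$H(z)=\max_{0\le u\le R}\Big(u+\min\Big\{1,\frac{x-u}{c}\Big\}\Big),\qquad D(z)=H(z)-\min\Big\{1,\frac{x-R}{c}\Big\}.$$
The points with $0\le x-R\le c$ form a compact arc on which $c>0$ and $D$ is continuous. At the end of this arc and beyond it, $D=R$. So $D$ attains its maximum $\Delta\ge R$ at a point $z^*=(R+r,c^*)$ with $0\le r\le c^*$ and $c^*>0$.

Put $H^*=H(z^*)=\Delta+r/c^*$. Then
$$H^*\le\frac{R+r}{c^*},\qquad H^*\le 1+R+r-c^*.\tag{7}$$
Indeed, write $H^*=u+v$, where $u$ is a maximizer and $v=\min\{1,(R+r-u)/c^*\}$. Both bounds follow from $u+vc^*\le R+r$, $v\le1$ and $c^*\le1$.

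Let $\Gamma'$ be the image of the part of $\Gamma$ with $x\ge R$ under
$$(x,c)\mapsto(x-R,\min\{c,c^*\}).$$
It is a staircase of height $c^*$ and width $b-R$, with fewer steps than $\Gamma$. Write $X'$ for its function $X$.

Consider a chain of $\Gamma$, and let $z=(x,c)$ be its first point with $x\ge R$. The terms up to and including $z$ sum to at most
$$H(z)\le\Delta+\min\{1,(x-R)/c\}.$$
Lowering heights can only increase terms. The value of the chain is therefore at most $\Delta$ plus the value of its image in $\Gamma'$. If there is no such $z$, the value is at most $R\le\Delta$, and the same bound holds with an empty image.

For $\lambda\le c^*$ this gives $X(\lambda)\le\Delta+X'(\lambda)$. For $\lambda>c^*$, all points of the chain precede $z^*$. Their images have height $c^*$ and abscissa at most $r$, so $X(\lambda)\le\Delta+r/c^*=H^*$.

Define $\bar w(\lambda)=R+r\,\mathbf 1\{\lambda\le\gamma\}$. For $\lambda>c^*$, Part 2 gives $w(\lambda)\le\bar w(\lambda)$, and so $X(\lambda)\le\bar w(\lambda)/\lambda$. For $\lambda\le c^*$ we have $\bar w(\lambda)=R+r$, because $r>0$ forces $c^*\le\gamma$. By (7), $H^*\le\bar w(\lambda)/\lambda$ in that range.

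Using $c^*\Delta=c^*H^*-r$, then splitting the integral at $a$, and finally applying (5) and (7), we obtain
$$\begin{aligned}
V(\Gamma)-V(\Gamma')&\le -r+\int_0^1\min\{H^*,\bar w(\lambda)/\lambda\}\,d\lambda\\
&\le -r+aH^*+R\ln(1/a)+r\ln(\gamma/a)\\
&\le -r+a(1+R+r-c^*)+R\ln(1/a)+r(1-a)\\
&=\theta R+a(1-c^*).
\end{aligned}$$
By induction, $V(\Gamma')\le\theta(b-R)+ac^*$. Adding the two bounds gives $V(\Gamma)\le\theta b+a$. ∎

### A.3 Proof of Theorem 1

**Freshness.** The functions $p$ and $\bar F$ are right-continuous, with $p(0)=0$ and $\bar F(0)=1$. Since $m_0(t)\le p(t)/\bar F(t)$, the function $m$ in (3) is finite on $[0,\omega)$ and is a clock.

Appending $t$ to a partition ending at or before $s$ gives $m_0(t)\ge m_0(s)+q(s,t)$. Taking right limits in both arguments gives $m(t)-m(s)\ge q(s,t)$. Also,
$$\mathbb P(S\cap(s,t]\ne\emptyset,\ Y>t)\le p(t)-p(s).$$
By Lemma 1 and the independence of $S_m$ and $Y$, the scheduler $S_m$ is at least as fresh as $S$.

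**Deployment count.** Lemma 1 gives $n(S_m)\le\mathbb E[m(Y-)]$. The quantity $m(y-)$ is the supremum in (3) over partitions with $t_k<y$. By right-continuity, rational partition points suffice.

For a finite set $Q$ of rationals in $(0,\omega)$, let $m^Q(y)$ be this supremum restricted to points of $Q$. By monotone convergence, it is enough to show that $\mathbb E[m^Q(Y)]\le\kappa(b)$ for each $Q$.

The points $(p(t),\bar F(t))$, $t\in Q$, lie in order on some staircase $\Gamma$ of height $1$ and width $b$. Each sum in (3) with points in $Q$ is the value of a chain of $\Gamma$. Let $\xi$ be uniform on $(0,1)$. The random sets
$$\{t\in Q:t<Y\}\qquad\text{and}\qquad\{t\in Q:\bar F(t)\ge\xi\}$$
are initial segments of $Q$, and each contains a given $t$ with probability $\bar F(t)$. They therefore have the same distribution. It follows that
$$\mathbb E[m^Q(Y)]\le\mathbb E[X(\xi)]=V(\Gamma)\le\kappa(b),$$
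where the last inequality is Lemma 2 combined with (2). ∎

### A.4 Proof of Theorem 2

Let $a=b/(b+1)$ and $Z=\ln(1/a)$. Fix an integer $K\ge1$ and put $\Sigma=\sum_{k=1}^K a^{k-1}$. For a large parameter $A$, define
$$h_k=A^{-2k},\qquad s_k=A^{2k-1},\qquad y_0=0,\qquad y_k=y_{k-1}+Z/h_k.$$
Let $Y$ have hazard rate $h_k$ on $[y_{k-1},y_k)$ for $k\le K$, and $h_{K+1}$ on $[y_K,\infty)$. The hazard rate is non-increasing, the mean is finite, and $\bar F(y_k)=a^k$ for $k\le K+1$. Take the convex curve
$$g=\sum_{k=1}^K g_k,\qquad g_k(t)=h_k(1-t/s_k)_+ .$$
Below, $o(1)$ refers to $A\to\infty$ with $a$ and $K$ fixed.

**The clairvoyant scheduler.** Let $S=\{s_k:k\le K,\ Y>y_k\}$. Then $n(S)\le a\Sigma\le b$.

If $Y>y_k$, the loss due to $g_k$ is at most $h_ks_k=1/A$. Otherwise it is at most $h_kY$, and
$$\mathbb E[h_kY;\,Y\le y_k]\le h_ky_{k-1}+a^{k-1}\int_0^Z ue^{-u}\,du=o(1)+a^{k-1}(1-a-aZ).$$
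Therefore
$$J(S)\le(1-a-aZ)\Sigma+o(1).\tag{8}$$

**Causal schedulers.** Put $\eta=A^{-1/2}$. We claim that, for large $A$, every causal $S'$ satisfies
$$J(S')+n(S')\ge(1-\eta)\Sigma.\tag{9}$$
By independence, it suffices to consider a deterministic schedule.

The intervals $I_k=(\eta s_k,\eta s_{k+1}]$, $k\le K$, are disjoint. Charge to index $k$ the expected loss due to $g_k$ and the expected number of deployments made in $I_k$. Let $d$ be the first point of $S'$ in $I_k$, or $\eta s_{k+1}$ if there is none. For $t<d$ we have $\ell_{S'}(t)\le\eta s_k$, so $g_k(\ell_{S'}(t))\ge(1-\eta)h_k$.

If $S'$ meets $I_k$, the charge is at least
$$(1-\eta)\Big(h_k\int_0^d\bar F(t)\,dt+\bar F(d)\Big).$$
The bracket is at least $a^{k-1}$ for $d\le y_{k-1}$. It is non-decreasing for $d\ge y_{k-1}$, where the hazard rate is at most $h_k$. So it is always at least $a^{k-1}$.

If $S'$ misses $I_k$, then $d=A^{2k+1/2}\le y_{k+1}$ for large $A$. The charge is then at least
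$$(1-\eta)h_k\,d\,\bar F(d)\ge(1-\eta)A^{1/2}a^{k+1}\ge(1-\eta)a^{k-1}.$$
Summing over $k$ proves (9).

If $J(S')\le J(S)$, then (8) and (9) give $n(S')\ge a(1+Z)\Sigma-o(1)$. As $K\to\infty$, $a(1+Z)\Sigma$ tends to $b(1+Z)=\kappa(b)$. Choose $K$ large and then $A$ large.

Finally, adding $e^{-t}/(A\,\mathbb E[Y])$ makes $g$ strictly decreasing and preserves convexity, (8) and (9). ∎

### A.5 Proof of Theorem 3

Write $\theta=\theta(a)$ and
$$B(y)=a\nu+\inf_S\{L(S,y)+\theta\nu N(S,y)\}.$$
This function is finite and non-decreasing.

**Finitely many durations.** Fix $y_1,\dots,y_k>0$ and $\varepsilon>0$. Let $\mathcal C\subset\mathbb R^k$ be the convex set of finite vectors
$$\big(\mathbb E[L(S',y_i)+\nu N(S',y_i)]\big)_{i\le k},$$
where $S'$ ranges over random schedules. We claim that $\mathcal C$ meets the open set $\{v:v_i<B(y_i)+\varepsilon\text{ for all }i\}$.

If it does not, the separating hyperplane theorem gives a probability vector $\rho$ such that
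$$\sum_i\rho_iv_i\ge\sum_i\rho_iB(y_i)+\varepsilon\qquad\text{for all }v\in\mathcal C.$$
Let $Y=y_i$ with probability $\rho_i$. Let $S$ be a clairvoyant scheduler that attains the infimum in $B(Y)$ within $\varepsilon/2$. Theorem 1 and (2) give a causal $S'$ with $J(S')\le J(S)$ and $n(S')\le\theta n(S)+a$. If $n(S)=0$, take the empty schedule.

The schedule $S'$ lies in $(0,\omega)$ and $\mathbb P(Y=\omega)>0$, so its cost vector $v$ is finite. It satisfies $\sum_i\rho_iv_i\le\sum_i\rho_iB(y_i)+\varepsilon/2$, a contradiction.

**All durations.** For a clock $m$ on $[0,\infty)$, define
$$\Phi(m,y)=\int_0^y\Big(g(t)+\int_0^t\big(1-m(t)+m(s)\big)_+(-dg(s))\Big)dt+\nu\,m(y-).$$
By Lemma 1 and (1), $\mathbb E[L(S_m,y)+\nu N(S_m,y)]\le\Phi(m,y)$.

Enumerate the positive rationals as $y_1,y_2,\dots$. Apply the claim to the first $k$ of them with $\varepsilon=1/k$. From the resulting schedule $S'$, discard all points from $\max_{i\le k}y_i$ onward, and put $m_k(t)=\mathbb E|S'\cap(0,t]|$. This is a clock, and
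$$\mathbb P(S'\cap(s,t]=\emptyset)\ge\big(1-m_k(t)+m_k(s)\big)_+ .$$
Hence $\Phi(m_k,y_i)\le B(y_i)+1/k$ for $i\le k$.

In particular, the sequence $(m_k)$ is uniformly bounded on bounded intervals. By Helly's selection theorem, a subsequence converges to a non-decreasing right-continuous function $\tilde m$ at its positive continuity points. Put $m=\tilde m-\tilde m(0)$.

The measures $dt$ and $-dg$ have no atoms, so the integrals in $\Phi$ converge along the subsequence by bounded convergence. Also $m(y-)\le\liminf m_k(y-)$. Thus $\Phi(m,y)\le B(y)$ for all rational $y>0$. Since $\Phi(m,\cdot)$ is left-continuous and $B$ is non-decreasing, this holds for all $y>0$. Taking $S_\nu=S_m$ proves (4).

**Optimality.** Suppose (4) holds with $a'$ in place of the additive term $a$. By scaling $g$ we may take $\nu=1$. Use the instance of Appendix A.4 with $b=a/(1-a)$, and average over $Y$. Then (8) and (9) give
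$$(1-\eta)\Sigma\le(1-a-aZ)\Sigma+(a+Z)\,a\Sigma+a'+o(1).$$
Letting $A\to\infty$ gives $a'\ge a(1-a)\Sigma=a(1-a^K)$. Letting $K\to\infty$ gives $a'\ge a$. ∎

### A.6 Proof of Corollary 1

Write $\kappa=\kappa(b)=\theta(a)b+a$ and $\nu_0=\varepsilon/\kappa$. Averaging (4) shows that, whenever $n(S)\le b$,
$$J(S_\nu)-J(S)\le\nu\,(\kappa-n(S_\nu)).\tag{10}$$
If $n(S_{\nu_0})\le\kappa$, take $S'=S_{\nu_0}$.

Otherwise, apply (4) with the empty schedule. This gives $n(S_\nu)\le a+g(0)\mathbb E[Y]/\nu$, which is at most $\kappa$ for large $\nu$. Doubling followed by bisection then finds prices $\nu_1<\nu_2\le\nu_1+\nu_0$ with
$$n(S_{\nu_1})>\kappa\ge n(S_{\nu_2}).$$
Monotonicity in $\nu$ is not needed for this.

Mix the two schedulers with weights $\alpha$ and $1-\alpha$ chosen so that $n(S')=\kappa$. Then
$$d:=\alpha\,(n(S_{\nu_1})-\kappa)=(1-\alpha)(\kappa-n(S_{\nu_2}))\le\kappa.$$
By (10), $J(S')-J(S)\le(\nu_2-\nu_1)\,d\le\varepsilon$. ∎

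### A.7 Proof of Proposition 1

For a deterministic schedule with $N_D$ points, put $u_0=1$, $u_j=e^{-\delta_j}$ and $u_{N_D+1}=0$. Then
$$n=\sum_{j=1}^{N_D}u_j,\qquad J=\sum_{j=0}^{N_D}u_j(u_j-u_{j+1})=\frac12+\frac12\sum_{j=0}^{N_D}(u_j-u_{j+1})^2.$$
For fixed $N_D$, the unique minimizer has equal gaps $u_j-u_{j+1}$. It has $n=N_D/2$ and $J-\frac12=1/(4n+2)$. By Jensen's inequality, any mixture $S'$ of these minimizers has
$$J(S')-\frac12\ge\frac1{4n(S')+2}.$$

Now let $k=3b$, and define $S$ by $u_j=(1-j/k)^2$ for $1\le j<k$. Then
$$n(S)=\sum_{i=1}^{k-1}\frac{i^2}{k^2}\le b,\qquad J(S)-\frac12=\frac1{2k^4}\sum_{i=1}^k(2i-1)^2\le\frac{2}{3k}=\frac2{9b}.$$
So $J(S')\le J(S)$ forces $4n(S')+2\ge9b/2$. ∎

### A.8 Proof of Theorem 4

Put $c=\pi^2/6-1$. We first show that, for every $\nu>0$ and every clairvoyant $S$,
$$\inf_{S'\text{ causal}}\{J(S')+\nu n(S')\}\le J(S)+\nu\,(n(S)+c).\tag{11}$$
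By scaling $g$, assume $\nu=1$. We may also assume $n(S)<\infty$.

For $y<\omega$, let $\sigma(y)=\int_0^y\bar F$ and
$$W(y)=\inf_{S'}\Big\{\int_0^y\bar F(t)\,g(\ell_{S'}(t))\,dt+\sum_{\delta\in S',\,\delta<y}\bar F(\delta)\Big\},$$
where the infimum is over finite deterministic schedules.

Beyond the last point of $S'$, the expression in braces is affine in $\sigma(y)$. Its affine extension to smaller $y$ is at least the expression itself, because $g$ is non-increasing and deployment costs are non-negative. Hence $W$ is an infimum of affine functions of $\sigma$, and is concave in $\sigma$. It is also non-decreasing, with $0\le W\le g(0)\sigma$. We can therefore write
$$W(y)=\int_0^y\bar F(t)\beta(t)\,dt,$$
where $\beta$ is non-increasing and $0\le\beta\le g(0)$.

Adding a deployment at time $s$ shows that, for $0<s<t<\omega$,
$$\int_s^t\bar F(u)\,(\beta(u)-g(s))\,du\le\bar F(s).$$
Let $\Lambda=-\ln\bar F$ and $d=\Lambda(t)-\Lambda(s)$. Define $\varphi(d)=d/(1-e^{-d})-1$, with $\varphi(0)=0$. The convex function $\Lambda$ lies below its chord on $[s,t]$, so
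$$\int_s^t\bar F(u)\,du\ge\frac{(t-s)\bar F(s)}{1+\varphi(d)}.$$
Both $\bar F$ and $\beta$ are non-increasing. Chebyshev's integral inequality and the last two displays give
$$\int_s^t(\beta(u)-g(s))\,du\le1+\varphi(\Lambda(t)-\Lambda(s)).\tag{12}$$

The function $\varphi$ is increasing and convex with $\varphi(0)=0$, so it is superadditive. For $y<Y$, sum (12) over the intervals that begin at the deployments of $S$ before $y$, and use $\beta\le g(0)$ before the first deployment. This gives
$$\int_0^y\beta(u)\,du\le L(S,y)+N(S,y)+\varphi(\Lambda(y)).$$
Let $y\uparrow Y$ and take expectations. The variable $\Lambda(Y-)$ is stochastically at most a unit exponential, so
$$W(\omega-)\le J(S)+n(S)+\int_0^\infty\varphi(x)e^{-x}\,dx.$$
The integral equals $\int_0^\infty x/(e^x-1)\,dx-1=c$. The left side of (11) is at most $W(y)+g(0)\int_y^\infty\bar F$ for every $y<\omega$. Letting $y\uparrow\omega$ proves (11).

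For each $\nu$, choose a causal $S_\nu$ within $\varepsilon/2$ of the infimum in (11). Then (10) holds with $b+c$ in place of $\kappa$, up to an added $\varepsilon/2$. Comparison with the empty schedule shows that $n(S_\nu)\to0$ as $\nu\to\infty$. The bisection of Appendix A.6, run with accuracy $\varepsilon/2$, now gives the required scheduler. ∎
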